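\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\Err}{\operatorname{Err}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Exact Recovery of Discrete Measures from Even Wigner D-Moments:\\ The Resolution Limit of the Ghost Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffraction experiments determine only those Wigner D-moments of a measure on $SO(3)$ whose degree is \emph{even}. The resulting ambiguity is the \emph{ghost problem} of texture analysis. We determine the separation distance at which sparsity removes it. If all moments up to degree $N$ are given, a separation of order $1/N$ is known to suffice for recovery by \emph{total variation} minimization. For the even moments the correct order turns out to be $N^{-2/3}$.

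Theorem \ref{thm:main} gives exact and stable recovery at separation $CN^{-2/3}$. Theorem \ref{thm:sharp} shows that total variation minimization can fail at separation $cN^{-2/3}$, and that below this order no method is stable, not even for nonnegative measures. The first proof rests on an \emph{incidence estimate} for points and planes, the second on \emph{Poisson summation} over the integer quaternions. The obstruction is not typical: after a small random displacement of the atoms, a separation of order $\sqrt{\log N}/N$ is enough (Theorem \ref{thm:random}).
\end{abstract}

\section{Introduction}
The texture of a polycrystal is the distribution of the orientations of its grains, a measure on the rotation group $SO(3)$. Determining it from diffraction data is one of the main applications of harmonic analysis on this group, see \cite{Bunge}, \cite{HPPSS}. The measured quantities are \emph{pole figures}, which record how a fixed crystal axis is distributed over the sphere.

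By Friedel's law, diffraction does not distinguish a direction from its opposite. Matthies \cite{Matthies} observed that pole figures therefore carry no information on the \emph{Wigner D-moments} of odd degree, see also \cite{BHS}. The spurious peaks caused by this loss are called \emph{ghosts}. The usual remedies exploit that the texture is nonnegative and vanishes on a large set \cite{BungeEsling}, \cite{VanHoutte}, \cite{DahmsBunge}. That they resolve the ambiguity for sparse textures has been observed in practice, and current methods of texture tomography rely on it \cite{Carlsen}.

In this paper we ask how sparse a texture has to be. We model it as a sum of Dirac measures and assume that the even moments up to degree $N$ are known.

The corresponding question for complete low-frequency data is well studied. Cand\`es and Fernandez-Granda \cite{CFG14}, \cite{CFG13} proved that total variation minimization recovers measures on the torus whose atoms are separated by a multiple of $1/N$. Related results are available for generalized moments \cite{dCG}, for the sphere \cite{BDF}, and for general kernels \cite{PKP}. An algebraic approach is developed in \cite{KMO}. The rotation group was treated by Filbir and Schr\"oder \cite{FS}, who obtained exact recovery at separation $36/(N+1)$. Their theorem needs the moments of all degrees $l\le N$, so it does not apply to diffraction data. We are not aware of an earlier separation condition that guarantees recovery from the even moments.

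About half of the moments are even, so one might expect that only the constant changes. We show that the exponent changes: the critical separation is of order $N^{-2/3}$, without logarithmic factors. A set with this separation has at most of the order of $N^2$ points, the number of resolution cells in a single pole figure, although the number of even moments is of order $N^3$. The examples which rule out a smaller separation are arithmetic. They consist of rational rotations and are almost indistinguishable from a specimen without any texture. Randomly displaced configurations, in contrast, can be recovered with up to $cN^3/(\log N)^{3/2}$ atoms.

As in \cite{CFG14} and \cite{FS}, the dual certificate is a Hermite interpolant. The new ingredient is that it is not built from translates of a single kernel. Each atom receives its own kernel, which uses only crystal axes along which the ghosts of the atoms do not pile up. The existence of such axes is derived from an incidence estimate, proved by the high--low method in the spirit of Guth, Solomon and Wang \cite{GSW}.

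Section \ref{sec:rec} collects the analysis on $SO(3)$ and states the three theorems. The adapted kernels are constructed in Section \ref{sec:kernels}, and the dual certificate in Section \ref{sec:cert}. Section \ref{sec:sharp} shows that the exponent is sharp, and Section \ref{sec:random} treats randomly displaced atoms. Open questions are listed in Section \ref{sec:concl}. Some elementary estimates are deferred to the appendices.

\section{Rotation Group and Exact Recovery}\label{sec:rec}
Throughout, $N\ge1$ is an integer. We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\subsection{Analysis on SO(3)}
Let $R_e(t)$ be the rotation by the angle $t$ about the unit vector $e$. Every $x\in SO(3)$ has the form $R_e(\omega)$ with $\omega=\omega(x)\in[0,\pi]$, and $d(x,y)=\omega(y^{-1}x)$ is a bi-invariant metric. Open balls are denoted by $B(x,r)$. We also put
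\[
d^*(x,y)=\pi-d(x,y).
\]
If $SO(3)$ is identified with projective three-space, the set $\{y:d^*(x,y)=0\}$ is a plane, and $d^*(x,y)$ is the distance of $y$ from it.

Under the normalized Haar measure $\lambda$, the angle $\omega$ has the density $\frac2\pi\sin^2(\omega/2)$. Hence $\lambda(B(x,r))\asymp r^3$ for $r\le\pi$, and $\lambda\{y:d^*(x,y)\le t\}\le t$. A set $\cC$ is called \emph{$\rho$-separated} if distinct points of $\cC$ have distance at least $\rho$. We always assume $0<\rho\le\pi$. The balls $B(x,\rho/2)$, $x\in\cC$, are then disjoint, and a comparison of volumes gives, for all $y\in SO(3)$ and $t\ge0$,
\begin{equation}\label{eq:count}
\#\{x\in\cC:d(x,y)\le t\}\lesssim\Big(1+\frac t\rho\Big)^3,\qquad
\#\{x\in\cC:d^*(x,y)\le t\}\lesssim\frac{t+\rho}{\rho^3}.
\end{equation}

Let $D^l$ be the irreducible unitary representation of dimension $2l+1$. Its entries $D^l_{k,m}$, the \emph{Wigner D-functions} of degree $l$, span a space $\mathcal H_l$, and its character is
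\[
\chi_l(\omega)=\sum_{|k|\le l}\e^{ik\omega}=\frac{\sin((l+\frac12)\omega)}{\sin(\omega/2)}.
\]
The spaces $\mathcal H_l$ are mutually orthogonal and invariant under translations and complex conjugation. We write
\[
\Pi_N=\bigoplus_{l\le N}\mathcal H_l,\qquad \Pi_N^{\ev}=\bigoplus_{l\le N,\ l\text{ even}}\mathcal H_l .
\]

For a unit vector $e$, let $X_ef(y)=\frac{\dx}{\dx t}f(yR_e(t))|_{t=0}$. The operators belonging to the coordinate axes are denoted by $X_1,X_2,X_3$, so that $X_e=\sum_ke_kX_k$. They map each $\mathcal H_l$ into itself. For $f\in\Pi_N$, the function $t\mapsto f(yR_e(t))$ is a trigonometric polynomial of degree at most $N$. This gives the \emph{Bernstein inequalities}
\begin{equation}\label{eq:bern}
\|X_ef\|_\infty\le N\|f\|_\infty,\qquad \|X_ef\|_2\le N\|f\|_2 .
\end{equation}

A positive function $w$ on $SO(3)$ is called \emph{moderate} if $w(z)\le(1+Nd(y,z))^4w(y)$ for all $y,z$. Examples are $(1+Ng)^{-4}$, where $g\ge0$ is $1$-Lipschitz, and positive combinations and averages of such functions. The following local form of \eqref{eq:bern} is proved in Appendix \ref{app:trig}.

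\begin{lemma}\label{lem:bern}
If $f\in\Pi_N$ and $|f|\le w$ with $w$ moderate, then every derivative $X_{e}\cdots X_{e'}f$ of order $j\le3$ is bounded in absolute value by a constant times $N^jw$.
\end{lemma}

\subsection{Exact Recovery from Even Wigner D-Moments}
The pole figure of a measure $\mu$ for the crystal axis $h\in\Sp^2$ is the image of $\mu$ under $y\mapsto yh$, symmetrized with respect to the antipodal map. If $Y$ is a spherical harmonic of degree $l$, then $y\mapsto Y(yh)$ belongs to $\mathcal H_l$, and these functions span $\mathcal H_l$. The symmetrization removes exactly the odd degrees. Knowing all pole figures up to degree $N$ is therefore the same as knowing $\int q\,\dx\mu$ for all $q\in\Pi_N^{\ev}$. We call these numbers the \emph{even moments} of $\mu$.

Let
\[
\mu^*=\sum_{x\in\cC}c_x\delta_x,\qquad c_x\in\C,
\]
with a finite set $\cC\subset SO(3)$. Writing $\|\mu\|$ for the total variation of a complex Borel measure, we consider the problem
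\begin{equation}\label{eq:tv}
\min_\mu\|\mu\|\quad\text{subject to}\quad\int D^l_{k,m}\,\dx\mu=\int D^l_{k,m}\,\dx\mu^*\quad\text{for all even } l\le N,\ |k|,|m|\le l.
\end{equation}
Discrepancies in the data are measured by
\[
\|\nu\|_{\ev}=\sup\Big\{\Big|\int q\,\dx\nu\Big|:q\in\Pi_N^{\ev},\ \|q\|_\infty\le1\Big\}.
\]
By the Hahn--Banach and Riesz theorems, $\|\nu\|_{\ev}$ is the least total variation of a measure with the same even moments as $\nu$. Reconstruction errors are measured, similarly to \cite{CFG13} and \cite{AdCG}, by
\[
\Err(\mu,\mu^*)=\int m_\cC\,\dx|\mu|+\sum_{x\in\cC}\big|\mu(B(x,1/N))-c_x\big|,
\]
where $m_\cC(y)=\min\{1,N^2d(y,\cC)^2\}$. The first term measures misplaced mass and the second the error in the amplitudes.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_1$ with the following property. If $\cC$ is $\rho$-separated with $\rho\ge C_1N^{-2/3}$, then $\mu^*$ is the unique solution of \eqref{eq:tv}. Moreover, every complex measure $\mu$ satisfies
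\begin{equation}\label{eq:stable}
\Err(\mu,\mu^*)\lesssim(\|\mu\|-\|\mu^*\|)_++\|\mu-\mu^*\|_{\ev}.
\end{equation}
\end{theorem}

In particular, if the data come from $\mu^*+\beta$ with an arbitrary background $\beta$, then every measure $\mu$ of least total variation with these data satisfies $\Err(\mu,\mu^*)\lesssim\|\beta\|$. If $\mu^*\ge0$, the same bound holds for every nonnegative $\mu$ with these data, because $1\in\Pi_N^{\ev}$. So positivity alone removes the ghosts. A crystal symmetry is covered by applying the theorem to the symmetrized measure.

The next theorem shows that the order $N^{-2/3}$ cannot be improved.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C_2$ with the following property. Let $0<\rho\le1$ and $\kappa=N\rho^{3/2}$. Then there are probability measures $\mu_1,\mu_2$ with disjoint supports whose union is $\rho$-separated, and nonnegative measures $\beta_1,\beta_2$ with $\|\beta_1\|+\|\beta_2\|\le C_2\kappa$, such that
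\[
\mu_1+\beta_1\quad\text{and}\quad\mu_2+\beta_2\quad\text{have the same even moments.}
\]
Furthermore:
\begin{enumerate}
\item[(a)] If $C_2\kappa<2$, then $\mu^*=\mu_1-\mu_2$ is not a solution of \eqref{eq:tv}.
\item[(b)] If $\rho\ge2/N$, then $\Err(\mu,\mu_1)+\Err(\mu,\mu_2)\ge1$ for every measure $\mu$.
\end{enumerate}
\end{theorem}

Part (b) concerns every reconstruction method. Suppose that a method guarantees an error of at most $L\|\beta\|$ for all $\rho$-separated $\mu^*\ge0$ and all backgrounds $\beta\ge0$. Then $L\ge1/(C_2N\rho^{3/2})$. At separation $36/(N+1)$, for example, a background of relative mass $O(N^{-1/2})$ is enough to make two disjoint textures indistinguishable.

The last theorem shows that exact recovery survives almost down to the scale $1/N$ if the atoms are displaced at random. The amplitudes remain arbitrary, and may all be positive.

\begin{theorem}\label{thm:random}
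There is an absolute constant $C_3$ with the following property. Let $N\ge2$, let $\{x_1,\dots,x_M\}$ be $\rho$-separated, let $c_1,\dots,c_M\in\C\setminus\{0\}$, and suppose that
\[
\rho\ge C_3\frac{\sqrt{\log N}}{N},\qquad\frac{C_3}{N}\le r\le\frac\rho4 .
\]
Let $y_i$ be independent and uniformly distributed in $B(x_i,r)$. Then, with probability at least $1-1/N$, the measure $\mu^*=\sum_ic_i\delta_{y_i}$ is the unique solution of \eqref{eq:tv}.
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:random} are proved by duality. Let $u=(u_x)_{x\in\cC}$ with $|u_x|=1$. A function $q\in\Pi_N$ is a \emph{dual certificate} for $u$ with constant $c\in(0,1]$ if
\begin{equation}\label{eq:cert}
q(x)=u_x,\quad X_1q(x)=X_2q(x)=X_3q(x)=0\quad(x\in\cC),\qquad|q|\le1-c\,m_\cC .
\end{equation}
It is called \emph{even} if $q\in\Pi_N^{\ev}$. The following criterion is standard, cf.\ \cite{CFG14}, \cite{CFG13}, \cite{dCG}.

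\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(a)] Suppose that $\Pi_N^{\ev}$ interpolates arbitrary values on $\cC$, and that some $u$ with $u_xc_x=|c_x|$ for all $x$ has an even certificate. Then $\mu^*$ is the unique solution of \eqref{eq:tv}.
\item[(b)] Suppose that $\cC$ is $2/N$-separated and that every $u$ has an even certificate with constant $c$. Then \eqref{eq:stable} holds with the constant $3/c$, and $\mu^*$ is the unique solution of \eqref{eq:tv}.
\end{enumerate}
\end{lemma}

\begin{proof}
If $q$ is an even certificate for $u$ with $u_xc_x=|c_x|$, then
\begin{equation}\label{eq:dual1}
\|\mu^*\|=\int q\,\dx\mu^*\le\|\mu\|-c\int m_\cC\,\dx|\mu|+\|\mu-\mu^*\|_{\ev}.
\end{equation}
Thus a feasible $\mu$ with $\|\mu\|\le\|\mu^*\|$ is supported in $\cC$, and (a) follows by interpolation.

For (b), put $B_x=B(x,1/N)$. Choose $u$ with $u_x(\mu(B_x)-c_x)=|\mu(B_x)-c_x|$, and let $q$ be an even certificate for it. Taylor's formula and \eqref{eq:bern} give $|q-\sum_xu_x1_{B_x}|\le m_\cC$. Hence
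\[
\sum_x|\mu(B_x)-c_x|\le\|\mu-\mu^*\|_{\ev}+\int m_\cC\,\dx|\mu|.
\]
Together with \eqref{eq:dual1} this is \eqref{eq:stable}. Uniqueness follows, since $\Err(\mu,\mu^*)=0$ only for $\mu=\mu^*$.
\end{proof}

If the odd degrees are deleted from a localized zonal kernel centred at $x$, the kernel acquires a ghost of height about $1/N$ along the plane $d^*(x,\cdot)=0$, cf.\ Lemma \ref{lem:zonal}. A plane can contain about $\rho^{-2}$ points of $\cC$. Adding the ghosts in absolute value, as the method of \cite{FS} would require, thus works only for $\rho\gtrsim N^{-1/2}$. To reach $N^{-2/3}$, we use the freedom to move the ghost of each atom around within its plane.

\section{Localized Kernels}\label{sec:kernels}
In this section $N\ge4$, and $\tau$ is the normalized surface measure on $\Sp^2$.

\subsection{Kernels Concentrated on Fibres}
Let $x,y\in SO(3)$ and $h\in\Sp^2$, and write $x^{-1}y=R_e(\omega)$. Then
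\begin{equation}\label{eq:geom}
|xh-yh|=2\sin\tfrac\omega2\,|e\times h|,\qquad
|xh+yh|^2=4\cos^2\tfrac\omega2+4\sin^2\tfrac\omega2\,\langle e,h\rangle^2 .
\end{equation}
Both $|xh-yh|$ and $|xh+yh|$ are $1$-Lipschitz functions of $y$. By \eqref{eq:geom}, $|xh+yh|$ is at least $2|\langle e,h\rangle|$, and also at least $2\sin(d^*(x,y)/2)$. Since $\langle e,h\rangle$ is uniformly distributed in $[-1,1]$, we obtain for $t>0$
\begin{align}
&\tau\{h:|xh+yh|\le t\}\le t/2,\qquad\tau\{h:|e\times h|\le t\}\le t^2,\label{eq:G1}\\
&|xh+yh|\le t\quad\Longrightarrow\quad d^*(x,y)\le\pi t/2.\label{eq:G2}
\end{align}

Put $n=\lfloor N/4\rfloor+1$, let $U_{n-1}$ be the Chebyshev polynomial of the second kind, and define
\[
P_{x,h}(y)=\Big(\frac1nU_{n-1}(\langle xh,yh\rangle)\Big)^4 .
\]
This is an even polynomial of degree at most $N$ in $\langle xh,yh\rangle$. Its Legendre expansion shows that $P_{x,h}\in\Pi_N^{\ev}$. The kernel is concentrated along two projective lines: the fibre $\{y:yh=xh\}$ through $x$, and the \emph{ghost fibre} $\{y:yh=-xh\}$, which lies in the plane $d^*(x,\cdot)=0$. Accordingly, we introduce the moderate weights
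\[
a_{x,h}(y)=(1+N|xh-yh|)^{-4},\qquad b_{x,h}(y)=(1+N|xh+yh|)^{-4}.
\]
A measurable function $p:\Sp^2\to[0,2]$ with $\int p\,\dx\tau=1$ is called an \emph{admissible density}.

\begin{lemma}\label{lem:fibre}
There is an absolute constant $c_0>0$ such that, for every admissible density $p$, the function $K=\int P_{x,h}\,p(h)\,\dx\tau(h)\in\Pi_N^{\ev}$ satisfies $0\le K\le1$, $K(x)=1$, and
\begin{align}
K(y)&\le1-c_0\min\{1,N^2d(x,y)^2\}\qquad\text{if }d(x,y)\le\pi/2,\label{eq:peak}\\
K(y)&\lesssim\int\big(a_{x,h}(y)+b_{x,h}(y)\big)p(h)\,\dx\tau(h)\qquad\text{for all }y.\label{eq:major}
\end{align}
Moreover, if $\cC$ is $\rho$-separated, then for all $y$
\begin{equation}\label{eq:direct}
\sum_{x\in\cC,\ d(x,y)\ge\rho/2}\ \int a_{x,h}(y)\,\dx\tau(h)\lesssim\frac1{N^2\rho^3}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta$ be the angle between $xh$ and $yh$, so that $\sin\theta=\frac12|xh-yh|\,|xh+yh|$. One of the two lengths is at least $\sqrt2$. By Lemma \ref{lem:cheb}, $P_{x,h}(y)\le\min\{1,(n\sin\theta)^{-4}\}$, and \eqref{eq:major} follows.

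By \eqref{eq:geom} we also have $\sin\theta\ge\sin\omega\,|e\times h|$. By \eqref{eq:G1}, the set where $|e\times h|>1/2$ has mass at least $1/2$ with respect to $p\,\dx\tau$. On this set $\sin\theta\ge\omega/\pi$ if $\omega\le\pi/2$. The second bound of Lemma \ref{lem:cheb} now gives \eqref{eq:peak}.

Finally, $|xh-yh|\ge\frac2\pi\omega|e\times h|$ and \eqref{eq:G1} imply $\int a_{x,h}(y)\,\dx\tau(h)\lesssim(Nd(x,y))^{-2}$. Summation over dyadic shells with \eqref{eq:count} yields \eqref{eq:direct}.
\end{proof}

\subsection{An Incidence Estimate}
The next lemma counts approximate incidences between points and planes. Its proof separates high and low frequencies, a well-known device in incidence geometry; see \cite{GSW} for tubes and \cite{GHORT} for slabs in $\R^3$.

\begin{lemma}\label{lem:inc}
Let $\cC$ be $\rho$-separated, and let distinct points of $\cY\subset SO(3)$ have distance at least $\delta>0$. Then
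\[
I:=\#\{(x,y)\in\cC\times\cY:d^*(x,y)\le\pi\delta\}\lesssim\frac1\delta\sqrt{|\cC|\,|\cY|}+\frac\delta{\rho^3}|\cY| .
\]
\end{lemma}

\begin{proof}
For $\delta>\rho/10$ this follows from \eqref{eq:count}. Otherwise put $L=\lfloor1/\delta\rfloor$ and $L_0=\lceil1/\rho\rceil$. Then $L_0\le5/\rho$, so $s:=L_0/L\le1/2$. The Fej\'er kernel $F_L(t)=\sum_k(1-|k|/L)_+\e^{ikt}$ is nonnegative, and it is at least $4L/\pi^2$ for $|t|\le\pi/L$. Hence
\[
I\lesssim\frac1L\sum_{x,y}F_L(d^*(x,y)).
\]
The Fourier coefficients of
\[
H=F_L-2(1-s)F_{2L_0}+(1-2s)F_{L_0}
\]
vanish for $|k|\le L_0$ and for $|k|\ge L$, and they are bounded by $2$. Moreover, $F_L\le2F_{2L_0}+H$.

We have $F_{2L_0}(t)\lesssim L_0(1+L_0|t|)^{-2}$ on $[-\pi,\pi]$. So \eqref{eq:count} gives $\sum_xF_{2L_0}(d^*(x,y))\lesssim\rho^{-3}$ for each $y$. This accounts for the second term of the claim.

For the high frequencies we expand in characters,
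\[
H(\pi-\omega)=\sum_{L_0\le l<L}(-1)^l\big(\widehat H(l)+\widehat H(l+1)\big)\chi_l(\omega).
\]
With $\widehat\cC(l)=\sum_{x\in\cC}D^l(x)$ we have $\sum_{x,y}\chi_l(d(x,y))=\operatorname{tr}(\widehat\cC(l)^*\widehat\cY(l))$. Therefore, in Hilbert--Schmidt norms,
\[
\Big|\sum_{x,y}H(d^*(x,y))\Big|\le4\Big(\sum_{L_0\le l<L}\frac{\|\widehat\cC(l)\|^2}{2l+1}\Big)^{1/2}\Big(\sum_{l<L}(2l+1)\|\widehat\cY(l)\|^2\Big)^{1/2}.
\]
By the large sieve inequality of Lemma \ref{lem:sieve}, the second sum is $\lesssim L^3|\cY|$. By the same lemma, a dyadic block $L'\le l<2L'$ with $L'\ge L_0$ contributes $\lesssim L'|\cC|$ to the first sum, which is thus $\lesssim L|\cC|$. The right-hand side is $\lesssim L^2\sqrt{|\cC|\,|\cY|}$, and the claim follows.
\end{proof}

We use the lemma in a weighted form. Let $\alpha_x,\beta_y\ge0$. Then $\min\{\alpha_x,\beta_y\}=\int_0^\infty1_{\alpha_x>t}1_{\beta_y>t}\,\dx t$. Applying Lemma \ref{lem:inc} to the level sets, followed by the Cauchy--Schwarz inequality in $t$, gives
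\begin{equation}\label{eq:weighted}
\sum_{d^*(x,y)\le\pi\delta}\min\{\alpha_x,\beta_y\}\lesssim\frac1\delta\Big(\sum_x\alpha_x\sum_y\beta_y\Big)^{1/2}+\frac\delta{\rho^3}\sum_y\beta_y .
\end{equation}

\subsection{Choice of the Crystal Axes}
The following proposition is the main step in the proof of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:axes}
Let $\cC$ be $\rho$-separated, and suppose that $\kappa=N\rho^{3/2}\ge1$. Then there are admissible densities $p_x$, $x\in\cC$, such that
\[
\sum_{x\in\cC}\int b_{x,h}(y)\,p_x(h)\,\dx\tau(h)\lesssim\frac1\kappa\qquad\text{for all }y\in SO(3).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to medians.} For a probability measure $\nu$ on $SO(3)$, put $f_x(h)=\int b_{x,h}\,\dx\nu$. The families $(p_x)$ of admissible densities form a convex, weakly compact subset of $L^2(\Sp^2)^\cC$. The probability measures form a convex, weak* compact set. The expression $\sum_x\int f_xp_x\,\dx\tau$ is affine and continuous in each of the two variables. By the minimax theorem \cite{Sion}, it therefore suffices to make this expression $\lesssim1/\kappa$ for each fixed $\nu$, with densities that may depend on $\nu$.

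Let $t_x$ be a median of $f_x$, so that both $\{f_x\le t_x\}$ and $\{f_x\ge t_x\}$ have measure at least $1/2$. The normalized indicator function $p_x$ of the first set is admissible, and $\int f_xp_x\,\dx\tau\le t_x$. It remains to show that
\[
T:=\sum_{x\in\cC}t_x\lesssim\frac1\kappa .
\]
From the second set we obtain
\begin{equation}\label{eq:median}
t_x\le2\int\min\{f_x(h),t_x\}\,\dx\tau(h).
\end{equation}

\emph{Step 2: passage to a coarser scale.} For $k\ge0$ put
\[
\delta_k=2^k/N,\qquad\Delta_k=\kappa\delta_k=2^k\rho^{3/2}\ge\delta_k.
\]
Let $\cY_k$ be a maximal set of points with mutual distances at least $\Delta_k$. Partition $SO(3)$ into Borel sets $Q_{k,y}\subset B(y,\Delta_k)$, $y\in\cY_k$, and define
\[
f_{x,k,y}(h)=16^{-k}\,\nu\{z\in Q_{k,y}:|xh+zh|\le\delta_k\}.
\]
A dyadic decomposition of $b_{x,h}$ shows that $f_x\le16\sum_k\sum_{y\in\cY_k}f_{x,k,y}$.

If $f_{x,k,y}(h)\neq0$, then $|xh+yh|\le2\Delta_k$. By \eqref{eq:G1} and \eqref{eq:G2}, the function $f_{x,k,y}$ thus vanishes outside a set of measure at most $\Delta_k$, and it vanishes identically unless $d^*(x,y)\le\pi\Delta_k$. On the other hand, \eqref{eq:G1} and Fubini's theorem give $\int f_{x,k,y}\,\dx\tau\le16^{-k}\delta_k\nu(Q_{k,y})$. The map $a\mapsto\min\{a,t_x\}$ is subadditive on $[0,\infty)$, so \eqref{eq:median} yields
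\[
t_x\lesssim\sum_{k\ge0}\ \sum_{y\in\cY_k,\ d^*(x,y)\le\pi\Delta_k}\min\big\{\Delta_kt_x,\ 16^{-k}\delta_k\nu(Q_{k,y})\big\}.
\]

\emph{Step 3: counting incidences.} We sum over $x$ and apply \eqref{eq:weighted} with $\delta=\Delta_k$. We have $\sum_y\nu(Q_{k,y})=1$, $\delta_k/\Delta_k=1/\kappa$ and $\Delta_k\delta_k\rho^{-3}=4^k/\kappa$. Therefore
\[
T\lesssim\sum_{k\ge0}\Big(\frac1{\Delta_k}\big(\Delta_kT\cdot16^{-k}\delta_k\big)^{1/2}+\frac{\Delta_k}{\rho^3}16^{-k}\delta_k\Big)
=\sum_{k\ge0}4^{-k}\Big(\sqrt{\frac T\kappa}+\frac1\kappa\Big).
\]
Since $T$ is finite, this implies $T\lesssim1/\kappa$.
\end{proof}

\section{Construction of the Dual Certificate}\label{sec:cert}
We formulate the construction for general kernels, since it is needed again in Section \ref{sec:random}. Let $\cC$ be $\rho$-separated. Suppose that real functions $K_x\in\Pi_N$ and moderate weights $w_x$, $x\in\cC$, satisfy
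\begin{align}
&K_x(x)=\|K_x\|_\infty=1,\qquad|K_x|\le1-c_0\,m_\cC\quad\text{on }B(x,\rho/2),\label{eq:K1}\\
&|K_x|\le w_x,\qquad\sum_{x\in\cC,\ d(x,y)\ge\rho/2}w_x(y)\le\eta\quad\text{for all }y,\label{eq:K2}
\end{align}
where $0<c_0\le1/2$. Implied constants in this section may depend on $c_0$, which is absolute in both applications.

\subsection{Solution of the Interpolation Problem}
For a coefficient vector $\alpha=(\alpha_{x,k})_{x\in\cC,\,0\le k\le3}$ and a smooth function $f$, put
\begin{align*}
E\alpha&=\sum_{x\in\cC}\Big(\alpha_{x,0}K_x+\frac1N\sum_{k=1}^3\alpha_{x,k}X_kK_x\Big),\\
Jf&=\Big(f(x),\frac{X_1f(x)}N,\frac{X_2f(x)}N,\frac{X_3f(x)}N\Big)_{x\in\cC}.
\end{align*}
The interpolation conditions in \eqref{eq:cert} for $q=E\alpha$ read $A\alpha=\tilde u$, where $A=JE$ and $\tilde u=(u_x,0,0,0)_{x\in\cC}$. We denote the matrix norm induced by the $\ell^p$-norm by $\|\cdot\|_p$.

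\begin{lemma}\label{lem:interp}
If $\eta$ is sufficiently small, then $A$ is invertible with $\|A^{-1}\|_\infty\lesssim1$, and $\alpha=A^{-1}\tilde u$ satisfies $\|\alpha-\tilde u\|_\infty\lesssim\eta$. If in addition $w_x(x')=w_{x'}(x)$ for all $x,x'\in\cC$, then also $\|A^{-1}\|_2\lesssim1$.
\end{lemma}

\begin{proof}
Write $A=A_0+A_1$, where $A_0$ consists of the $4\times4$ diagonal blocks. Since $K_x$ has a maximum at $x$, its first derivatives vanish there. The commutators $[X_j,X_k]$ are of first order, so the matrix $S_x=N^{-2}(X_jX_kK_x(x))_{j,k}$ is symmetric. By \eqref{eq:K1},
\[
e^TS_xe=N^{-2}X_e^2K_x(x)\le-2c_0
\]
for every unit vector $e$. The block of $A_0$ at $x$ is $\operatorname{diag}(1,S_x)$. Hence $A_0\tilde u=\tilde u$, and $A_0^{-1}$ is bounded in both norms.

By Lemma \ref{lem:bern}, the entries of the block of $A_1$ in position $(x',x)$ are $\lesssim w_x(x')$. So \eqref{eq:K2} gives $\|A_1\|_\infty\lesssim\eta$. In the symmetric case the column sums obey the same bound, and $\|A_1\|_2\lesssim\eta$ by Schur's test. The claims follow from the Neumann series and the identity $\alpha-\tilde u=-A^{-1}A_1\tilde u$.
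\end{proof}

\subsection{Bound for the Interpolant}
\begin{lemma}\label{lem:bound}
If $\eta$ is sufficiently small, then for every $u$ the function $q=EA^{-1}\tilde u$ is a dual certificate with constant $c_0/2$. It is even if all $K_x$ belong to $\Pi_N^{\ev}$.
\end{lemma}

\begin{proof}
Fix $x\in\cC$ and put $g=q-u_xK_x$. The function $g$ and its first derivatives vanish at $x$. We bound $g$ on $B(x,\rho/2)$. The terms of $g$ that belong to $x$ have coefficients of size $O(\eta)$, and are estimated by \eqref{eq:bern}. The other terms have bounded coefficients, and their centres are at distance at least $\rho/2$. They are estimated by Lemma \ref{lem:bern} and \eqref{eq:K2}. We obtain
\[
|g|+N^{-2}|X_e^2g|\lesssim\eta\qquad\text{on }B(x,\rho/2)
\]
for all unit vectors $e$. Taylor's formula along $t\mapsto xR_e(t)$ gives $|g|\lesssim\eta\,m_\cC$ on this ball. By \eqref{eq:K1} it follows that $|q|\le1-\frac{c_0}2m_\cC$ there.

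If $y$ lies in none of these balls, then $|q(y)|\lesssim\eta$ by Lemma \ref{lem:bern} and \eqref{eq:K2}, so $|q(y)|\le1/2$. The last claim holds because the operators $X_k$ preserve $\Pi_N^{\ev}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\kappa=N\rho^{3/2}\ge C_1^{3/2}$. For large $C_1$ this forces $N\ge4$ and $\rho\ge2/N$. With the densities of Proposition \ref{prop:axes} and a suitable absolute constant $C$, put
\[
K_x=\int P_{x,h}\,p_x(h)\,\dx\tau(h),\qquad w_x=C\int(a_{x,h}+b_{x,h})\,p_x(h)\,\dx\tau(h).
\]
Lemma \ref{lem:fibre} gives \eqref{eq:K1}. Together with Proposition \ref{prop:axes} it also gives \eqref{eq:K2}, with $\eta\lesssim\kappa^{-2}+\kappa^{-1}$. If $C_1$ is large, Lemma \ref{lem:bound} provides an even certificate for every $u$, and Lemma \ref{lem:dual}(b) completes the proof.
\end{proof}

\section{Sharpness of the Separation Condition}\label{sec:sharp}
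For $v\in\R^4\setminus\{0\}$, let $[v]\in SO(3)$ be the rotation represented by the unit quaternion $v/|v|$. The distance $d([v],[v'])$ is twice the angle between the lines $\R v$ and $\R v'$. The Haar measure is the image of the uniform measure on $\Sp^3$, and $\mathcal H_l$ corresponds to the spherical harmonics of degree $2l$ on $\Sp^3$.

Let $\widehat f(\xi)=\int f(v)\e^{-2\pi i\langle v,\xi\rangle}\dx v$. If $Y$ is a spherical harmonic of degree $k$ on $\Sp^3$, then the tempered distribution $|v|^{-2}Y(v/|v|)$ on $\R^4$ is an eigenfunction of the Fourier transform with eigenvalue $i^{-k}$, see \cite[Ch.~IV, \S4]{SW}. For $k=2l$ the eigenvalue is $(-1)^l$. Consequently,
\begin{equation}\label{eq:selfdual}
q\in\Pi_N^{\ev},\quad Q(v)=|v|^{-2}q([v])\qquad\Longrightarrow\qquad\widehat Q=Q .
\end{equation}

We combine this with Poisson summation, as in the classical functional equation of Epstein zeta functions. Fix a smooth radial function $W:\R^4\to[0,1]$ which is supported in $\frac12\le|v|\le3$ and equals $1$ for $1\le|v|\le2$. The next lemma says that about $R^4$ rational rotations approximately integrate the functions in $\Pi_N^{\ev}$, as long as $N$ is small compared with $R^2$.

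\begin{lemma}\label{lem:poisson}
If $R\ge1$, $q\in\Pi_N^{\ev}$ and $\int q\,\dx\lambda=0$, then
\[
\Big|\sum_{v\in\Z^4\setminus\{0\}}W(v/R)\,q([v])\Big|\lesssim N^2\|q\|_\infty .
\]
\end{lemma}

\begin{proof}
Assume $\|q\|_\infty=1$. Put $G(v)=|v|^2W(v)$, $\varphi=\widehat G$ and $\varphi_R(z)=R^4\varphi(Rz)$. The function
\[
f(v)=W(v/R)q([v])=R^2G(v/R)Q(v)
\]
is smooth with compact support, and $\widehat f(0)=0$ because $W$ is radial. By \eqref{eq:selfdual}, $\widehat f=R^2\varphi_R*Q$. We claim that for $|\xi|\ge1$
\begin{equation}\label{eq:conv}
|\varphi_R*Q(\xi)|\lesssim\frac1{|\xi|^2}\min\Big\{1,\Big(\frac N{R|\xi|}\Big)^3\Big\}.
\end{equation}

Let $\Omega=\{z:|\xi-z|\le|\xi|/2\}$. On $\Omega$ we have $|\varphi_R|\lesssim R^4(R|\xi|)^{-7}$, and $\int_\Omega|Q(\xi-z)|\,\dx z\lesssim|\xi|^2$. So $\Omega$ contributes $\lesssim|\xi|^{-2}(R|\xi|)^{-3}$ to the convolution, which is within \eqref{eq:conv}. Outside $\Omega$ we have $|Q(\xi-z)|\le4|\xi|^{-2}$. This proves the first bound in \eqref{eq:conv}.

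For the second bound, note that each partial derivative on $\R^4\setminus\{0\}$ is a combination of the Euler vector field and the lifts of $X_1,X_2,X_3$, with smooth coefficients that are homogeneous of degree $-1$. By \eqref{eq:bern}, the derivatives of $Q$ of order $j\le3$ are thus $\lesssim N^j|v|^{-2-j}$. Let $T$ be the Taylor polynomial of degree two of $z\mapsto Q(\xi-z)$ at $z=0$. Then
\[
\big|Q(\xi-z)1_{z\notin\Omega}-T(z)\big|\lesssim|\xi|^{-2}\big(N|z|/|\xi|\big)^3\qquad\text{for all }z\in\R^4.
\]
Indeed, for $|z|<|\xi|/2$ this is Taylor's theorem, and for $|z|\ge|\xi|/2$ each term on the left satisfies the bound separately. Since $G$ vanishes near the origin, all moments of $\varphi$ are zero, and so $\int\varphi_RT=0$. As $\int|\varphi_R(z)||z|^3\dx z\lesssim R^{-3}$, the second bound follows.

Poisson summation now gives
\[
\Big|\sum_{v\in\Z^4}f(v)\Big|\lesssim R^2\sum_{\xi\in\Z^4\setminus\{0\}}\frac1{|\xi|^2}\min\Big\{1,\Big(\frac N{R|\xi|}\Big)^3\Big\}\lesssim R^2\Big(\frac NR\Big)^2 .\qedhere
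\]
\end{proof}

These rotations are not well separated, but most of them are. Let $V=\{v\in\Z^4:R/2\le|v|\le3R\}$. Call $v\in V$ \emph{crowded} if $0<d([v],[v'])<\rho$ for some $v'\in V$.

\begin{lemma}\label{lem:crowded}
The number of crowded vectors is $\lesssim R^8\rho^3$.
\end{lemma}

\begin{proof}
Let $v$ and $v'$ be as in the definition. The rank two lattice $\Gamma=\Z^4\cap(\R v+\R v')$ has determinant at most $|v||v'|\sin(\rho/2)\le D:=5R^2\rho$. Let $n_\Gamma$ be the number of its points of length at most $3R$. Their convex hull is a nondegenerate lattice polygon of area at most $9\pi R^2$, so Pick's formula gives $n_\Gamma\lesssim R^2/\det\Gamma$.

By Lemma \ref{lem:schmidt}, there are $\lesssim t^4$ primitive rank two sublattices of $\Z^4$ with determinant at most $t$. A dyadic summation bounds the number of crowded vectors by a constant times
\[
\sum_{\det\Gamma\le D}\frac{R^2}{\det\Gamma}\lesssim R^2D^3\lesssim R^8\rho^3.\qedhere
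\]
\end{proof}

\begin{proposition}\label{prop:flat}
For all $N$ and $\rho$ there is a probability measure $\mu$ with $\rho$-separated support such that $\|\mu-\lambda\|_{\ev}\lesssim N\rho^{3/2}$.
\end{proposition}

\begin{proof}
Put $\kappa=N\rho^{3/2}$. We may assume that $\kappa$ is smaller than a fixed small constant, since otherwise any Dirac measure will do. Define $R\ge1$ by $R^4=N^2/\kappa$. Then $N^2=\kappa R^4$ and $R^8\rho^3=\kappa R^4$.

Let $V'$ be the set of vectors in $V$ that are not crowded. By Lemma \ref{lem:crowded}, $m:=\sum_{v\in V'}W(v/R)\asymp R^4$. The probability measure
\[
\mu=\frac1m\sum_{v\in V'}W(v/R)\,\delta_{[v]}
\]
has $\rho$-separated support. Let $q\in\Pi_N^{\ev}$ with $\|q\|_\infty\le1$. Applying Lemma \ref{lem:poisson} to $q-\int q\,\dx\lambda$ and using Lemma \ref{lem:crowded} once more, we get
\[
\Big|\int q\,\dx\mu-\int q\,\dx\lambda\Big|\lesssim\frac{N^2+R^8\rho^3}{R^4}=2\kappa .\qedhere
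\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\mu_1$ be given by Proposition \ref{prop:flat} for the separation $2\rho$. Let $\mu_2$ be its image under $x\mapsto xg$, where $\omega(g)=\rho$. Every atom is moved by exactly $\rho$, so the supports $\cC_1,\cC_2$ are disjoint and their union is $\rho$-separated.

Both $\lambda$ and $\Pi_N^{\ev}$ are translation invariant, hence $\|\mu_1-\mu_2\|_{\ev}\le C_2\kappa$ with an absolute constant $C_2$. So there is a measure $\beta$ with $\|\beta\|\le C_2\kappa$ and the same even moments as $\mu_1-\mu_2$. Passing to the real part, we may assume that $\beta$ is real. Its Jordan decomposition $\beta=\beta_2-\beta_1$ gives the first assertion. Part (a) follows from $\|\beta\|<2=\|\mu_1-\mu_2\|$.

For (b), let $U=\bigcup_{x\in\cC_1}B(x,1/N)$, a disjoint union. Then $\Err(\mu,\mu_1)\ge1-|\mu|(U)$. Since $m_{\cC_2}=1$ on $U$, we also have $\Err(\mu,\mu_2)\ge|\mu|(U)$.
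\end{proof}

\section{Randomly Displaced Atoms}\label{sec:random}
For Theorem \ref{thm:random} we use a zonal kernel and exploit cancellation among the ghosts. The argument follows the analysis of random subdictionaries in \cite{Tropp08}, \cite{CP}. Random signs are not available, so we create them by enlarging the support, a device related to the derandomization of signs in \cite{CLMW}.

Fix a smooth function $\psi\ge0$ on $\R$ which is supported in $[\frac14,1]$ and positive on $[\frac12,\frac34]$. For $N\ge4$ put $\Lambda=\sum_l(2l+1)\psi(l/N)\asymp N^2$ and
\[
\sigma(\omega)=\frac1\Lambda\sum_l\psi(l/N)\chi_l(\omega),\qquad
\gamma(\omega)=\frac1\Lambda\sum_l(-1)^l\psi(l/N)\chi_l(\omega).
\]
The functions $\sigma_z=\sigma(d(z,\cdot))$ and $\gamma_z=\gamma(d(z,\cdot))$ belong to $\Pi_N$, and $\sigma_z+\gamma_z\in\Pi_N^{\ev}$. Thus $\gamma_z$ is the ghost of $\sigma_z$. The following bounds are proved in Appendix \ref{app:trig}.

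\begin{lemma}\label{lem:zonal}
We have $\sigma(0)=1$. With an absolute constant $c_0>0$, we have for $\omega\in[0,\pi]$
\[
|\sigma(\omega)|\le1-c_0\min\{1,N^2\omega^2\},\quad|\sigma(\omega)|\lesssim\frac1{(1+N\omega)^{4}},\quad|\gamma(\omega)|\lesssim\frac{1}{N(1+N(\pi-\omega))^{4}}.
\]
\end{lemma}

We also need the matrix Chernoff inequality \cite[Thm.~1.1]{Tropp12}, in the following form. If $Y_i$ are independent positive semidefinite $n\times n$ matrices with $\|Y_i\|_2\le b$, then
\begin{equation}\label{eq:chernoff}
\mathbb P\Big(\Big\|\sum_iY_i\Big\|_2> t\Big)\le n\,\e^{-t/b}\qquad\text{for }t\ge\e^2\Big\|\sum_i\mathbb EY_i\Big\|_2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Put $\vartheta=1/(N\rho)$. By taking $C_3$ large, we may assume that $N$ and $Nr$ are as large, and $\vartheta^2\log N$ as small, as we wish. Note that $M\lesssim N^3$.

\emph{Step 1: creating random signs.} Let $\phi(t)=\lambda(B(x_i,t))/\lambda(B(x_i,r))$ for $0\le t\le r$, so that $\phi'\lesssim1/r$. Define $T_i$ on $B(x_i,r)$ by $T_i(x_iR_e(t))=x_iR_e(t')$, where $\phi(t')=\phi(t)+\frac12$ modulo $1$. Up to a null set, $T_i$ is a measure preserving involution which exchanges the inner half $\{\phi<\frac12\}$ of the ball with the outer half. It moves each point by a distance $\gtrsim r$.

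Let $z_i$ be the point among $y_i,T_iy_i$ that lies in the inner half, and let $z_i'$ be the other one. Put $\varepsilon_i=1$ if $y_i=z_i$, and $\varepsilon_i=-1$ otherwise. The $z_i$ and $\varepsilon_i$ are mutually independent, and the $\varepsilon_i$ are uniform signs.

The set $\cZ=\{z_i,z_i':1\le i\le M\}$ has separation $\gtrsim r$, and it is the union of two $\rho/2$-separated sets. Define
\[
u_{z_i}=\varepsilon_i\,\overline{c_i}/|c_i|,\qquad u_{z_i'}=-u_{z_i}.
\]
Then $u_{y_i}c_i=|c_i|$. We regard $\mu^*$ as a measure on $\cZ$ with some zero coefficients, and verify the hypotheses of Lemma \ref{lem:dual}(a).

\emph{Step 2: the certificate with all degrees.} We apply Section \ref{sec:cert} to the set $\cZ$, with $K_z=\sigma_z$ and $w_z=C(1+Nd(z,\cdot))^{-4}$. By Lemma \ref{lem:zonal} and \eqref{eq:count}, conditions \eqref{eq:K1} and \eqref{eq:K2} hold with $\eta\lesssim(Nr)^{-4}$. Hence $\|A^{-1}\|_\infty,\|A^{-1}\|_2\lesssim1$, and $q_0=EA^{-1}\tilde u\in\Pi_N$ is a certificate with constant $c_0/2$.

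Let $E'$ be defined like $E$, with $\gamma_z$ in place of $\sigma_z$, and put $A'=JE'$. Let $E(y)$ and $E'(y)$ be the row vectors representing $\alpha\mapsto(E\alpha)(y)$ and $\alpha\mapsto(E'\alpha)(y)$. By \eqref{eq:count},
\[
\sum_{z\in\cZ}w_z(y)\lesssim1,\qquad\sum_{z\in\cZ}\frac1{N^2(1+Nd^*(z,y))^{8}}\lesssim\frac1{N^2\rho^2}=\vartheta^2 .
\]
Lemmas \ref{lem:bern} and \ref{lem:zonal} therefore show that
\begin{equation}\label{eq:rows}
\|E(y)\|_{\ell^1}\lesssim1,\qquad\|E'(y)\|_{\ell^2}\lesssim\vartheta,\qquad\text{every row of $A'$ has $\ell^2$-norm}\lesssim\vartheta .
\end{equation}
The function $E'\alpha$ arises from $E\alpha$ by changing the sign of the components of odd degree. Using the Cauchy--Schwarz inequality and $\int w_z\,\dx\lambda\lesssim N^{-3}$, we get
\begin{equation}\label{eq:L2}
\|E'\alpha\|_2^2=\|E\alpha\|_2^2\lesssim N^{-3}\|\alpha\|_{\ell^2}^2 .
\end{equation}

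\emph{Step 3: the ghost matrix is small.} Let $\zeta>0$ be a small absolute constant. Split $A'$ into $8\times8$ blocks according to the pairs $(z_i,z_i')$. The block diagonal part has norm $\lesssim1/N$. For $I\subset\{1,\dots,M\}$, let $A'_I$ be obtained from $A'$ by keeping the blocks $(i,j)$ with $i\in I$, $j\notin I$, and replacing the others by zero. The off-diagonal part of $A'$ is four times the average of $A'_I$ over all $I$.

Fix $I$ and condition on the $z_j$ with $j\notin I$. Then $(A'_I)^*A'_I=\sum_{i\in I}Y_i$, where $Y_i$ is the contribution of the eight rows belonging to the pair $i$. The $Y_i$ are independent and positive semidefinite, and $\|Y_i\|_2\lesssim\vartheta^2$ by \eqref{eq:rows}.

Let $\alpha$ be supported on the pairs $j\notin I$, and put $f=E'\alpha$. Both $y_i$ and $T_iy_i$ are uniformly distributed in $B(x_i,r)$, and these balls are disjoint. Hence, by \eqref{eq:bern} and \eqref{eq:L2},
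\[
\sum_{i\in I}\mathbb E\,\alpha^*Y_i\alpha\lesssim\frac1{r^3}\int\Big(|f|^2+\frac1{N^2}\sum_{k=1}^3|X_kf|^2\Big)\dx\lambda\lesssim\frac{\|\alpha\|_{\ell^2}^2}{(Nr)^3}.
\]
For large $C_3$ we may thus apply \eqref{eq:chernoff} with $t=\zeta^2$, and obtain
\[
\mathbb P(\|A'_I\|_2>\zeta)\le8M\exp(-c\zeta^2/\vartheta^2)\le N^{-5}.
\]
By \eqref{eq:rows} we always have $\|A'_I\|_2\lesssim N^{3/2}$. So $\mathbb E(\|A'_I\|_2-\zeta)_+\lesssim N^{-7/2}$ for each $I$.

We average over $I$ and use Markov's inequality. With probability at least $1-\frac1{2N}$, the average of $\|A'_I\|_2$ is at most $2\zeta$, and then $\|A'\|_2\le9\zeta$. If $\zeta$ is small enough, $A+A'$ is invertible on this event, with $\|(A+A')^{-1}\|_2\lesssim1$. In particular, $\Pi_N^{\ev}$ interpolates arbitrary values on $\cZ$.

\emph{Step 4: the even certificate.} The event of Step 3 depends only on the $z_i$. We condition on points $z_i$ for which it holds, and put
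\[
q=(E+E')(A+A')^{-1}\tilde u\in\Pi_N^{\ev}.
\]
Then $Jq=\tilde u=Jq_0$, and
\[
(q-q_0)(y)=\big(E'(y)-E(y)A^{-1}A'\big)(A+A')^{-1}\tilde u .
\]
The row vector $E(y)A^{-1}$ has $\ell^1$-norm $\lesssim1$. So by \eqref{eq:rows} the row vector in front of $\tilde u$ has $\ell^2$-norm $\lesssim\vartheta$. Therefore $(q-q_0)(y)=\sum_i\varepsilon_i\,s_i(y)$, where the $s_i(y)$ do not depend on the signs and $\sum_i|s_i(y)|^2\lesssim\vartheta^2$. Hoeffding's inequality gives
\[
\mathbb P\big(|(q-q_0)(y)|>c_0/8\big)\le4\exp(-c/\vartheta^2).
\]

We apply this to the $O(N^3)$ points of a $\frac1{2N}$-net. By \eqref{eq:bern}, the supremum norm of a function in $\Pi_N$ is at most twice its maximum on the net. So $\|q-q_0\|_\infty\le c_0/4$ with probability at least $1-\frac1{2N}$. Since $J(q-q_0)=0$, Taylor's formula and \eqref{eq:bern} then give $|q-q_0|\le\frac{c_0}4m_\cZ$. Thus $q$ is an even certificate with constant $c_0/4$, and Lemma \ref{lem:dual}(a) applies.
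\end{proof}

\section{Conclusion and Outlook}\label{sec:concl}
Losing the odd Wigner D-moments changes the resolution limit on $SO(3)$ from the order $1/N$ to the order $N^{-2/3}$. This is the threshold for exact recovery of signed measures by total variation minimization. It is also the threshold for stable recovery of nonnegative measures by any method. For randomly displaced atoms, exact recovery loses at most a factor $\sqrt{\log N}$.

Several questions remain open. Theorem \ref{thm:sharp} does not decide when a nonnegative measure is determined by \emph{exact} data without any background. Separation $CN^{-2/3}$ is sufficient for this. Separation $2\pi/(N+1)$ is not, since $N+1$ equally spaced atoms of equal mass on a fibre $\{y:yh=h'\}$ have the same even moments as such atoms on the fibre $\{y:yh=-h'\}$. We do not know the correct order in between, nor whether the logarithm in Theorem \ref{thm:random} is needed. Our constants are not optimized. Finally, we assumed that all even moments up to degree $N$ are available. Experiments often provide only a few pole figures, and it would be of interest to have a version of Proposition \ref{prop:axes} for a prescribed finite set of axes.

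\appendix
\section{Localized Trigonometric Polynomials}\label{app:trig}
\begin{proof}[Proof of Lemma \ref{lem:bern}]
The trigonometric polynomial $\Phi=(F_N/N)^2$, with $F_N$ the Fej\'er kernel, has degree less than $2N$. It satisfies $\Phi(0)=1$, $\Phi'(0)=0$ and $\Phi(t)\lesssim(1+N|t|)^{-4}$ on $[-\pi,\pi]$. So $t\mapsto f(yR_e(t))\Phi(t)$ has degree at most $3N$ and is bounded by a constant times $w(y)$. Bernstein's inequality at $t=0$ gives $|X_ef(y)|\lesssim Nw(y)$. Since $X_ef\in\Pi_N$, the argument can be repeated.
\end{proof}

\begin{lemma}\label{lem:cheb}
For $n\ge2$ and $\theta\in[0,\pi]$,
\[
\frac{|U_{n-1}(\cos\theta)|}n\le\frac1{n\sin\theta},\qquad\frac{|U_{n-1}(\cos\theta)|}n\le1-\frac1{20}\min\{1,n^2\sin^2\theta\}.
\]
\end{lemma}

\begin{proof}
We have $U_{n-1}(\cos\theta)=\sin(n\theta)/\sin\theta=\sum_{j=0}^{n-1}\cos((n-1-2j)\theta)$, which gives the first bound. For the second we may assume $\theta\le\pi/2$. If $\theta\ge\pi/n$, the first bound is at most $1/2$. If $\theta\le\pi/n$, then $U_{n-1}(\cos\theta)\ge0$. The inequality $1-\cos t\ge2t^2/\pi^2$ for $|t|\le\pi$ then yields
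\[
1-\frac{U_{n-1}(\cos\theta)}n\ge\frac{2\theta^2}{\pi^2}\cdot\frac{n^2-1}3\ge\frac{n^2\theta^2}{20}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:zonal}]
The function $\sigma$ is a convex combination of the functions $U_{2l}(\cos\frac\omega2)/(2l+1)$ with $l\ge N/4$. So the first bound follows from Lemma \ref{lem:cheb}.

Put $\Psi(t)=\sum_l\psi(l/N)\e^{i(l+1/2)t}$. Repeated summation by parts shows that
\[
|\Psi(t)|+N^{-1}|\Psi'(t)|\lesssim N(1+N|t|)^{-5}\qquad\text{for }|t|\le\pi.
\]
Since $(-1)^l\sin((l+\frac12)\omega)=\cos((l+\frac12)(\pi-\omega))$, we have
\[
\sigma(\omega)=\frac{\operatorname{Im}\Psi(\omega)}{\Lambda\sin(\omega/2)},\qquad\gamma(\omega)=\frac{\operatorname{Re}\Psi(\pi-\omega)}{\Lambda\sin(\omega/2)} .
\]
This gives the decay of $\sigma$ for $\omega\ge1/N$, and the bound for $\gamma$ for $\omega\ge\pi/2$. For $\omega\le1/N$ we use $|\sigma|\le1$. For $\omega\le\pi/2$, the identity $\operatorname{Re}\Psi(\pi)=0$ and the bound for $\Psi'$ give $|\operatorname{Re}\Psi(\pi-\omega)|\lesssim\omega N^{-3}$, and so $|\gamma(\omega)|\lesssim N^{-5}$.
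\end{proof}

\section{Two Counting Lemmas}
\begin{lemma}\label{lem:sieve}
If $\cY$ is $\delta$-separated and $L\ge1$, then
\[
\sum_{l\le L}(2l+1)\|\widehat\cY(l)\|^2\lesssim(L+1/\delta)^3|\cY|.
\]
\end{lemma}

\begin{proof}
Let $r=\min\{\delta/2,1/L\}$, let $B$ be the ball of radius $r$ about the identity, and put $f=\lambda(B)^{-1}\sum_{y\in\cY}1_{yB}$. The balls $yB$ are disjoint, so $\|f\|_2^2=|\cY|/\lambda(B)\lesssim r^{-3}|\cY|$.

Since $B$ is invariant under conjugation, Schur's lemma gives $\int fD^l\,\dx\lambda=s_l\,\widehat\cY(l)$, where $s_l$ is the mean of $\chi_l/(2l+1)$ over $B$. For $l\le L$ we have $s_l\ge\cos1>1/2$. The claim follows from Parseval's identity $\|f\|_2^2=\sum_l(2l+1)\|\int fD^l\,\dx\lambda\|^2$.
\end{proof}

A sublattice of $\Z^4$ is \emph{primitive} if it is the intersection of $\Z^4$ with a linear subspace. The last lemma is a weak form of a theorem of Schmidt \cite{Schmidt}.

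\begin{lemma}\label{lem:schmidt}
The number of primitive rank two sublattices $\Gamma\subset\Z^4$ with $\det\Gamma\le t$ is $\lesssim t^4$.
\end{lemma}

\begin{proof}
Let $a,b$ be a reduced basis of $\Gamma$. Then $a$ is a primitive vector of $\Z^4$, and $1\le|a|^2\le|a||b|\le2t$. The lattice $\Gamma$ is determined by $a$ and the projection of $b$ onto $a^\perp$, which has length at most $t/|a|$.

The projection of $\Z^4$ onto $a^\perp$ is a lattice of determinant $1/|a|$ and covering radius at most $1$. Since $t/|a|\ge1/2$, it has $\lesssim|a|(t/|a|)^3$ points of length at most $t/|a|$. The total number is thus $\lesssim t^3\sum_{0<|a|^2\le2t}|a|^{-2}\lesssim t^4$.
\end{proof}

\end{document}
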